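# Event-triggered Robust Control of Stabilizable Linear Systems with Matched Uncertainty at Every Relative Threshold Below One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggered robust control laws commonly update the input when the measurement error reaches a fraction $\mu$ of the state norm, and they require $\mu$ to lie below a plant-dependent bound. This paper replaces that bound by the constant one, using a discontinuous feedback in place of the linear gain. For a stabilizable plant with bounded matched uncertainty and any $\mu\in(0,1)$, a static law gives global exponential stability with a uniform positive inter-event time. A dynamic law does the same for quadratically stabilizable plants whose unmatched uncertainty varies at a bounded rate. Converse results are proved for plants with fewer inputs than states and unstructured, time-varying matched uncertainty of large level $\delta$. No controller works for a given $\mu>1$, and for every $\mu<1$ there is a controllable planar plant on which all linear gains fail. For stabilizable single-input plants with such uncertainty, the best minimum inter-event time under this rule is asymptotic to $\delta^{-1}\ln\frac{2+2\mu}{2+\mu}$ as $\delta\to\infty$.

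## I. Introduction

In event-triggered control, the state is transmitted and the input is recomputed only when an event condition is met. The standard condition, due to Tabuada [2], compares the measurement error $\|e\|$ with $\mu\|x\|$. Tripathy, Kar and Paul [1] apply it to linear uncertain systems. They obtain a robust gain $K_1$ from a Riccati equation with solution $S$. Their main theorem gives stability under matched uncertainty when

$$\mu<\frac{\lambda_{\min}(Q_1)}{2\|SBK_1\|},$$

where $Q_1$ is the dissipation matrix of the continuous loop. They give a similar bound for unmatched uncertainty, and a lower bound on the inter-event time.

Less conservative designs use dynamic triggering [3], co-design of the gain and the trigger [4], maximization of the threshold by semidefinite programming [5], and $H_\infty$ synthesis with integral quadratic constraints [6]. These methods treat $e$ as a disturbance, and the admissible parameters depend on the plant. The sampling pattern of a given linear loop is analyzed in [7]. The coarsest stabilizing quantizer [8] and the largest certified threshold of a neuromorphic sensor [9] also depend on the plant. Any relative threshold below one is allowed in [10], but there the event condition monitors a continuously computed control signal and not the state. This leaves two questions about the rule of [1], [2]. Which thresholds can be tolerated at all, and how long can the inter-event times be?

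This paper answers the first question up to the endpoint $\mu=1$, and the second asymptotically for single-input plants. The plant, the triggering rule and the zero-order hold (ZOH) of [1] are kept, and only the feedback is changed. The main observation is that the controller can dictate the direction of $e$. If the input is never small relative to the state, each event is caused by motion in the range of $B$. Such an error acts on the remaining coordinates as a matched uncertainty, which can be dominated whenever $\mu<1$.

Several ingredients are classical. The regular form and the unit-vector law come from sliding mode control [11]. Event-triggered versions appear in [12], [13], where the triggering rule is part of the design and the state is brought to a band around the sliding surface. Domination by high gain, which is also the mechanism in [10], and the averaging transformation of Section IV are standard [14].

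*Summary of contribution.*

- For stabilizable plants with bounded matched uncertainty, the threshold bound of [1, Theorem 1] is replaced by $\mu<1$ (Theorem 1).
- The same range is obtained for quadratically stabilizable plants with unmatched uncertainty of bounded rate. This covers the constant parameters of [1, Theorem 2] (Theorem 5).
- With fewer inputs than states and large time-varying matched uncertainty, the constant one cannot be increased (Theorem 2). Linear gains cannot guarantee any plant-independent threshold (Theorem 3).
- For large time-varying matched uncertainty, the best minimum inter-event time under this rule is found up to a factor depending only on $\mu$. For single-input plants the exact leading constant is found (Theorem 4).

*Organization of paper.* Section II states the problem and the basic lemmas. Sections III and IV treat static and dynamic feedback. Section V gives two examples and Section VI concludes. The lemmas and Theorem 3 are proved in the appendices.

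*Notation.* The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm, and $\lambda_{\min}(P)$ is the least eigenvalue of a symmetric matrix $P$. For a signal $f$ we write $f_k=f(t_k)$. Differential inequalities hold almost everywhere.

## II. Preliminaries & problem statement

### A. Preliminaries

*1) System uncertainty.* Consider

$$\dot x=A(p(t))x+Bu,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\quad 1\le m<n. \tag{1}$$

The matrix $B$ has full column rank, and $A(p(t))$ is measurable with values in a known bounded set. After an orthogonal change of state and an invertible change of input, $B=[0\ \ I]^T$. With $x=(z,y)$ and $y\in\mathbb R^m$, the system reads

$$\dot z=A_{11}(t)z+A_{12}(t)y,\qquad \dot y=u+w,\qquad w=A_2(t)x. \tag{2}$$

Here $[A_{11}\ A_{12}]$ takes values in a known set $\mathcal A_1$, and for known $a,\delta>0$,

$$\|[A_{11}\ A_{12}]\|\le a,\qquad \|A_2\|\le\delta. \tag{3}$$

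The uncertainty is *matched* when $\mathcal A_1$ is a single matrix.

Every measurable $A_2(\cdot)$ satisfying (3) is regarded as admissible. The positive results therefore cover every smaller class, including constant $p$. The converse results use the whole ball in (3), which is contained in the matched uncertainty set of [1] when its bound $F_m$ is a large multiple of $I$. In their proofs we prescribe $w$ with $\|w\|\le\delta\|x\|$ along one solution. This corresponds to the admissible matrix $A_2=wx^T/\|x\|^2$.

*2) Stabilizability.* The positive results use the following assumption.

**Assumption 1.** There are $L$, $P>0$ and $\alpha>0$ such that $A_L=A_{11}+A_{12}L$ satisfies

$$A_L^TP+PA_L\le-2\alpha P\qquad\text{for all }[A_{11}\ A_{12}]\in\mathcal A_1. \tag{4}$$

**Lemma 1.** *Suppose (1) is quadratically stabilizable, that is, for some $K$, $S>0$ and $\alpha>0$,*
$$(A(p)+BK)^TS+S(A(p)+BK)\le-2\alpha S\quad\text{for all }p.$$
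*Then Assumption 1 holds with the same $\alpha$. For matched uncertainty, Assumption 1 holds whenever the nominal pair $(A(p_0),B)$ is stabilizable.*

The Riccati designs of [1] produce such a common quadratic Lyapunov function in both the matched and the unmatched case. Lemmas 1–4 are proved in Appendix A.

### B. Problem description and statement

Let $e(t)=x_k-x(t)$. The events are generated, as in [1], by

$$t_0=0,\qquad t_{k+1}=\inf\{t>t_k:\ \|e(t)\|\ge\mu\|x(t)\|\}. \tag{5}$$

If $x_0=0$, we set $u=0$ and generate no further event. From now on $x_0\ne0$. On $[t_k,t_{k+1}]$ we have $\|x_k-x\|\le\mu\|x\|$, so for $\mu<1$

$$\frac{\|x_k\|}{1+\mu}\le\|x(t)\|\le\frac{\|x_k\|}{1-\mu}. \tag{6}$$

As in the closed loop of [1], there are no delays, measurement noise, additive disturbances or input bounds.

**Definition 1.** A *controller* is any map that determines a constant input $u_k$ on $[t_k,t_{k+1})$ from $(t_j,x_j)_{j\le k}$. It is *stabilizing* if, for every initial state and admissible uncertainty, the events do not accumulate and $x(t)\to0$. It is *exponentially stabilizing with rate $\alpha'$* if, in addition, $\|x(t)\|\le Ce^{-\alpha't}\|x_0\|$ with one constant $C$ for all solutions.

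**Problem statement.** Determine the thresholds $\mu$ for which a stabilizing controller exists, and the largest minimum inter-event time that such a controller can guarantee.

*1) Controller design.* Given $\mu\in(0,1)$, fix $\beta\in(0,\frac{1-\mu}{2})$ and put

$$\bar\mu=\mu+\beta<1,\qquad \gamma=\tfrac{1+\mu}{2}+\beta<1,\qquad c_0=1+\|L\|. \tag{7}$$

Let $v=y-Lz$ and $s=v+b$, where the signal $b$ is specified in Sections III and IV. The control law is

$$u_k=N\|x_k\|\,d_k,\qquad d_k=-s_k/\|s_k\|. \tag{8}$$

When $s_k=0$, $d_k$ is a fixed unit vector, so the input never vanishes. For a parameter $\Lambda>0$, the gain satisfies

$$N\ge\frac1{1-\mu}\max\Big\{\frac{\delta}{\sqrt{1-\gamma^2}},\ \delta+\Lambda\Big\}. \tag{9}$$

**Lemma 2.** *Let $\mu\in(0,1)$. Every controller with $\|u_k\|\le N\|x_k\|$ satisfies*

$$t_{k+1}-t_k\ge\frac{\mu}{(1+\mu)\big(N+\frac32(a+\delta)\big)}. \tag{10}$$

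*Under (8) and (9), we also have $t_{k+1}-t_k\le 2/((1-\mu)\Lambda)$ and*

$$d_k^T\dot y\ge\max\{\gamma\|\dot y\|,\ \Lambda\|x\|\}\quad\text{on }[t_k,t_{k+1}). \tag{11}$$

*2) Effect of the triggering condition.* The next lemma is the key step. Under (11), the rule (5) drives the state into the set $\|s\|\le\bar\mu\|x\|$, however steep the surface $s=0$ is. Define

$$G=\max\{0,\ \|s\|-\bar\mu\|x\|\}.$$

**Lemma 3.** *Suppose that (11) holds with $d_k$ as in (8). Let $q=Lz-b$ be absolutely continuous with $\|\dot q\|\le c_q\|x\|$, and let $\Lambda\ge2(a+c_q)/\beta$. Then*

$$G(t)\le\max\Big\{0,\ G_k-\tfrac{\beta\Lambda}{4}\|x_k\|(t-t_k)\Big\}\quad\text{on }[t_k,t_{k+1}]. \tag{12}$$

**Lemma 4.** *With $r=c_0\|z\|+G$, we have*

$$\|x\|\le c_0\|z\|+\frac{\|b\|+r}{1-\bar\mu},\qquad 2b^Tv\le\frac{r^2}{1-\bar\mu^2}-\|b\|^2. \tag{13}$$

## III. Static event-triggered robust control

This section assumes that $A_{12}$ is a known constant matrix. This includes all matched uncertainties. For a parameter $\ell>0$, take

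$$b=\ell A_{12}^TPz. \tag{14}$$

Then (8) is a static function of $x_k$.

**Theorem 1.** *Suppose Assumption 1 holds and $A_{12}$ is known and constant. Let $\mu\in(0,1)$, $\delta>0$ and $\alpha'\in(0,\alpha)$ be arbitrary. Choose*

$$\ell\ge\frac{c_0^2}{(1-\bar\mu^2)(\alpha-\alpha')\lambda_{\min}(P)},\qquad \Lambda\ge\Lambda_0:=\frac{(1+M)\max\{2a,4\alpha\}}{\beta}, \tag{15}$$

*where $M=\|L-\ell A_{12}^TP\|$. Then the controller (8), (9), (14) with the rule (5) is exponentially stabilizing with rate $\alpha'$, and the inter-event times satisfy (10). The constant $C$ does not depend on $\delta$.*

*Proof.* By Lemma 2, the events do not accumulate and (11) holds. Since $q=(L-\ell A_{12}^TP)z$, Lemma 3 applies with $c_q=aM$. Moreover $G_k\le\|s_k\|\le(1+M)\|x_k\|$, so (15) gives $\beta\Lambda\|x_k\|/4\ge\alpha G_k$. Hence, on $[t_k,t_{k+1}]$,

$$G(t)\le G_k\max\{0,1-\alpha(t-t_k)\}\le G_ke^{-\alpha(t-t_k)}.$$

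By induction, $G(t)\le(1+M)e^{-\alpha t}\|x_0\|$ for all $t\ge0$.

Let $V=z^TPz$. Since $\dot z=A_Lz+A_{12}v$, the relations (4) and (13)–(15) give

$$\dot V\le-2\alpha V+\frac2\ell b^Tv\le-2\alpha V+\frac{2c_0^2\|z\|^2+2G^2}{\ell(1-\bar\mu^2)}\le-2\alpha'V+\frac{2G^2}{\ell(1-\bar\mu^2)}.$$

Integration yields

$$V(t)\le e^{-2\alpha't}\Big(V(0)+\frac{(1+M)^2\|x_0\|^2}{\ell(1-\bar\mu^2)(\alpha-\alpha')}\Big).$$

Thus $\|z\|$, $\|b\|$ and $G$ are bounded by multiples of $e^{-\alpha't}\|x_0\|$, with constants independent of $\delta$. The first inequality in (13) gives the same bound for $\|x\|$. ∎

**Remark 1.** The proof uses the magnitude of $u_k$ only through (11) and the absence of accumulating events.

**Remark 2.** For matched uncertainty, stabilizability of the nominal pair is clearly necessary. By Lemma 1 and Theorem 1, it is necessary and sufficient at every threshold $\mu\in(0,1)$. The conclusion concerns the error generated by (5). No input-to-state stability with respect to arbitrary measurement errors is claimed.

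The next theorem shows that the range of thresholds cannot be extended past one.

**Theorem 2.** *If $\mu>1$ and $\delta\ge2a/(\mu-1)$, then no controller is stabilizing for (2), (3), (5).*

*Proof.* Take $x_0=(z_0,0)$ with $\|z_0\|=1$. Write $u_0=\|u_0\|d$ with a unit vector $d$, and let $w=\delta\|x\|d$. Until the first event, $y=\eta d$ with $\dot\eta\ge\delta\|x\|$, and hence $\|z-z_0\|\le a\eta/\delta$.

If $\|z-z_0\|\le\frac12$, then $\|z\|\ge\frac12\ge\|z-z_0\|$, so $\|e\|\le\|x\|<\mu\|x\|$. Otherwise $\|x\|\ge\eta>\delta/(2a)\ge1/(\mu-1)$, so $\|e\|\le\|x\|+1<\mu\|x\|$. Therefore no event ever occurs. Since $\eta>0$ for $t>0$ and $\dot\eta\ge\delta\eta$, the state diverges. ∎

The linear feedback of [1] has to be given up in order to obtain Theorem 1.

**Theorem 3.** *For every $\mu\in(0,1)$ there are $\varepsilon_0,\delta_0>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$ and $\delta\ge\delta_0$, then no linear law $u_k=Kx_k$ with the rule (5) is stabilizing for the controllable plant*

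$$\dot z=z+\varepsilon y,\qquad \dot y=u+w,\qquad |w|\le\delta\|x\|. \tag{16}$$

The proof is in Appendix B. The design of Theorem 1 is summarized below.

**Algorithm 1** (static control for a prescribed threshold $\mu<1$)

1. Bring the plant to the form (2) and solve (4) for $L$ and $P$.
2. Choose $\beta$ and $\alpha'$, then $\ell$ and $\Lambda$ from (15), then $N$ from (9).
3. At each event, transmit $x_k$ and compute $s_k=y_k-Lz_k+\ell A_{12}^TPz_k$.
4. Apply (8), hold it until $\|e\|\ge\mu\|x\|$, and return to step 3.

### Minimum time interval between two consecutive events

For each stabilizing controller, take the infimum of $t_{k+1}-t_k$ over all solutions and all $k$. Let $\tau^*(\mu,\delta)$ be the supremum of this quantity over all stabilizing controllers, including nonlinear ones with memory. Put

$$\theta(\mu)=\ln\frac{2+2\mu}{2+\mu}.$$

**Theorem 4.** *Suppose Assumption 1 holds and $A_{12}$ is known and constant. Fix $\mathcal A_1$ and $\mu\in(0,1)$, and let $\delta\to\infty$. Then*

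$$c(\mu)+o(1)\le\delta\,\tau^*(\mu,\delta)\le\theta(\mu)+O(\delta^{-1/2}),$$

*where $c(\mu)>0$ depends only on $\mu$. If $m=1$, then*

$$\delta\,\tau^*(\mu,\delta)=\theta(\mu)+O(\delta^{-1/2}),$$

*and this asymptotic value is attained by static, exponentially stabilizing controllers.*

*Proof.* For the general lower bound, apply Theorem 1 with $\beta=(1-\mu)/4$, $\Lambda=\Lambda_0$ and equality in (9). Then $N/\delta$ tends to a limit depending only on $\mu$, and (10) gives the claim.

*Upper bound.* Let $\epsilon=\sqrt{a/\delta}$ be small. Fix a stabilizing controller and start from $(0,y_0)$ with $y_0\neq0$. On the $k$-th interval put $\hat y_k=y_k/\|y_k\|$ and $\eta=\hat y_k^Ty$. Call $u_k$ *weak* if $\hat y_k^Tu_k\ge-(1-\epsilon)\delta\|y_k\|$.

Against a weak input take $w=\delta\|x\|\hat y_k$. Since $\|x\|\ge\eta$, we get $\eta\ge\|y_k\|$ and $\dot\eta\ge\epsilon\delta\|x\|$ throughout the interval. In particular $\|\dot z\|\le\epsilon\dot\eta$. By induction, $\|y\|\ge\|y_0\|$ and $\|z\|\le\epsilon\|y\|$ for as long as all inputs are weak. Since the controller is stabilizing, there is a first input $u_k$ that is not weak.

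Measure the state in units of $\|y_k\|$ and time from $t_k$, and now take $w=-\delta\eta\hat y_k$. Then $\dot\eta\le-(1-\epsilon)\delta-\delta\eta$, so

$$\eta(t)\le(2-\epsilon)e^{-\delta t}-(1-\epsilon). \tag{17}$$

Let $h=\min\{1/\delta,\ t_{k+1}-t_k\}$. On $[0,h]$, (6) gives $\|x\|\le2/(1-\mu)$. Hence $\|z\|\le\epsilon':=\epsilon+2\epsilon^2/(1-\mu)$, and $\epsilon'<1$ for large $\delta$.

Split $y$ into its components along and orthogonal to $\hat y_k$. Since $\mu<1$, the inequality $\|y-y_k\|^2\le\mu^2\|x\|^2$ implies $1-\eta\le\mu|\eta|+\epsilon'$. This forces $\eta\ge(1-\epsilon')/(1+\mu)$. Together with (17),

$$\delta h\le\ln\frac{2-\epsilon}{1-\epsilon+(1-\epsilon')/(1+\mu)}=\theta(\mu)+O(\epsilon).$$

Since $\theta(\mu)<1$, we have $h=t_{k+1}-t_k$ for large $\delta$. This proves the upper bound.

*Lower bound for $m=1$.* Keep $\ell$ and $d_k\in\{\pm1\}$ as in Theorem 1. For $\lambda\ge0$ define

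$$\rho(\lambda)=\|x_k+\lambda(0,d_k)\|,\qquad f(\lambda)=\lambda-\mu\rho(\lambda).$$

The function $\rho$ is convex and 1-Lipschitz. Hence $f$ increases with slope at least $1-\mu$ and has a unique root $\lambda_*>0$. Also $\rho\le R:=\max\{\rho(0),\rho(\lambda_*)\}$ on $[0,\lambda_*]$. Use the static law

$$u_k=NRd_k,\qquad N=\frac{\delta+2\Lambda}{1-\epsilon},\qquad \Lambda=\sqrt{a\delta},\qquad \epsilon=\frac{a}{(1-\mu)\Lambda},$$

where $\delta$ is so large that $\epsilon<\frac12$ and $\Lambda\ge\Lambda_0$.

We claim that $NR\ge(\delta+\Lambda)\|x\|$ throughout the interval. This holds strictly at $t_k$. While it holds, $d_k\dot y\ge\Lambda\|x\|$, so $\lambda=d_k(y-y_k)$ increases and

$$Z:=\|z-z_k\|\le a\lambda/\Lambda=(1-\mu)\epsilon\lambda,\qquad \big|\|x\|-\rho(\lambda)\big|\le Z. \tag{18}$$

From $\lambda\le\mu\|x\|$ we get $f(\lambda)\le\mu Z$, and hence $\lambda\le\lambda_*+\mu\epsilon\lambda$. Consequently

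$$\|x\|\le R+\mu\epsilon\lambda+Z\le R+\epsilon\|x\|.$$

This gives the stronger inequality $NR\ge(\delta+2\Lambda)\|x\|$, and the claim follows by continuity. Since $d_k\dot y=|\dot y|$, condition (11) holds. Since $R\le\|x_k\|/(1-\mu)$, Lemma 2 excludes accumulation of events. By Remark 1, the controller is exponentially stabilizing.

It remains to bound the length of the interval. By (18), $\|x\|\le\rho(\lambda)/(1-\epsilon)$, so $\dot\lambda\le N(R+\rho(\lambda))$. At the next event,

$$\mu(\rho(\lambda)-Z)\le\mu\|x\|=\|e\|\le\lambda+Z.$$

Thus $f(\lambda)\ge-2(1-\mu)\epsilon\lambda$, which gives $\lambda\ge(1-2\epsilon)\lambda_*$. Put $\rho_*=\rho(\lambda_*)=\lambda_*/\mu$. On $[0,\lambda_*]$ we have $\rho(\lambda)\le(1+\mu)\rho_*-\lambda$, and so $R\le(1+\mu)\rho_*$. Therefore

$$N(t_{k+1}-t_k)\ge\int_0^{(1-2\epsilon)\lambda_*}\frac{d\lambda}{(2+2\mu)\rho_*-\lambda}=\ln\frac{2+2\mu}{2+\mu+2\epsilon\mu}.$$

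Since $\epsilon=O(\delta^{-1/2})$ and $N=\delta+O(\delta^{1/2})$, the proof is complete. ∎

**Remark 3.** No other triggering rule improves the order $1/\delta$ under a ZOH. If $\hat y_k^Tu_k\ge-\delta\|y_k\|$, then $w=\delta\eta\hat y_k$ keeps $\eta\ge\|y_k\|$. Otherwise $w=-\delta|\eta|\hat y_k$ gives $\eta\le-\|y_k\|$ from time $t_k+(\ln4)/\delta$ on. So no scheme with all intervals at least $(\ln4)/\delta$ is stabilizing. The constant $\ln4$ also appears in the work of Xue and Guo [15] on scalar sampled-data systems. Other rules may achieve a larger constant than $\theta(\mu)$.

## IV. Event-triggered robust control with dynamic feedback

When $A_{12}$ is uncertain, the term (14) is not available. Instead, $b$ is taken as an integrator state that makes the average of $y$ follow $Lz$. It is computed from the transmitted samples only:

$$b_0=-v_0,\qquad b_{k+1}=b_k+\ell\,(t_{k+1}-t_k)\frac{v_k+v_{k+1}}2. \tag{19}$$

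The triggering rule is still (5).

**Theorem 5.** *Suppose Assumption 1 holds, and restrict the admissible uncertainties to those for which $t\mapsto A_{12}(t)$ is Lipschitz with a known constant $\nu\ge0$. For every $\mu\in(0,1)$, $\delta>0$ and $\alpha'\in(0,\alpha)$, there are $\ell$ and $\Lambda$ such that the controller (8), (9), (19) with the rule (5) is exponentially stabilizing with rate $\alpha'$. The state $b_k$ decays at the same rate, and the inter-event times satisfy (10).*

*Proof.* By Lemma 2, (10) and (11) hold, and each interval has length $h\le2/((1-\mu)\Lambda)$. On such an interval $\dot v=u_k+f$, where $f=w-L\dot z$ satisfies $\|f\|\le(\delta+a\|L\|)\|x\|$.

Let $\hat v$ be the piecewise affine interpolant of the samples $v_k$. The constant $u_k$ does not contribute to $\hat v-v$. Hence, by (6),

$$\|\hat v-v\|\le2h\operatorname*{ess\,sup}_{[t_k,t_{k+1}]}\|f\|\le\epsilon\|x\|,\qquad \epsilon=\frac{8(\delta+a\|L\|)}{(1-\mu)^2\Lambda}.$$

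Define $b(t)=b_0+\ell\int_0^t\hat v$. This agrees with (19) at the events. For given $\ell\ge1$, choose $\Lambda$ so large that $\epsilon\le1/\ell$ and $\Lambda\ge2(a+c_q)/\beta$, where $c_q=a\|L\|+\ell(c_0+1)$. Then $\|\dot q\|\le c_q\|x\|$. Since $s_0=0$, Lemma 3 gives $G\equiv0$.

Below, $c$ denotes constants independent of $\ell$, $\Lambda$ and the solution. Lemma 4 gives

$$\|x\|\le c(\|z\|+\|b\|),\qquad 2b^Tv\le c\|z\|^2-\|b\|^2. \tag{20}$$

Put $\zeta=z-A_{12}b/\ell$, so that $\|z\|\le\|\zeta\|+a\|b\|/\ell$. Then

$$\dot\zeta=A_L\zeta+\ell^{-1}(A_LA_{12}-\dot A_{12})b-A_{12}(\hat v-v).$$

Using (4), (20), $\|\dot A_{12}\|\le\nu$ and $\epsilon\le1/\ell$, we obtain

$$\frac{d}{dt}\zeta^TP\zeta\le-2\alpha\zeta^TP\zeta+\frac c\ell\big(\|\zeta\|^2+\|b\|^2\big),$$

$$\frac d{dt}\|b\|^2\le2\ell b^Tv+2\|b\|\|x\|\le-(\ell-c)\|b\|^2+c\ell\|\zeta\|^2.$$

Therefore $W=\zeta^TP\zeta+\ell^{-3/2}\|b\|^2$ satisfies

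$$\dot W\le-\big(2\alpha-c\ell^{-1/2}\big)\zeta^TP\zeta-\big(\ell-c\ell^{1/2}\big)\ell^{-3/2}\|b\|^2.$$

For large $\ell$, this gives $\dot W\le-2\alpha'W$. With $\ell$ fixed, $W(0)$ is at most a multiple of $\|x_0\|^2$. By (20), $\|x\|^2+\|b\|^2$ is at most a multiple of $W$. The result follows. ∎

### A. Guideline for the selection of design parameters

In both designs the parameters are chosen in the order $\beta,\ell,\Lambda,N$. The gain $\ell$ does not depend on $\delta$. The gain $N$ should be as small as (9) allows, because (10) decreases with $N$. The controller forces events to occur, so a large threshold does not by itself mean few transmissions. For single-input plants with large matched uncertainty, the law in the proof of Theorem 4 should be used. Its leading constant $\theta(\mu)$ increases with $\mu$.

## V. Examples and comparisons

### A. Example 1

The matched example of [1] is $\dot z=y$, $\dot y=(1+p)z+py+u$ with $|p|\le2$. The data printed there give the threshold $\mu_1\approx0.085$. Theorem 1 allows every $\mu<1$.

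For instance, take $\mu=0.5$, $a=1$, $\delta=\sqrt{13}$, $L=-1$, $P=\alpha=1$, $\alpha'=0.5$ and $\beta=0.2$. Then $\ell=16$, $\Lambda=360$ and $N=728$ satisfy (15) and (9). The control law is

$$u_k=-728\,\|x_k\|\operatorname{sgn}(y_k+17z_k),\qquad \operatorname{sgn}0=1.$$

These constants are conservative, and (10) guarantees only $4.5\times10^{-4}$. At this small value of $\delta$, the improvement is in the threshold alone.

### B. Example 2

Consider (16) with $\mu=\frac12$ and small $\varepsilon$. Assumption 1 holds with $L=-2/\varepsilon$ and $P=\alpha=1$. By Theorem 4, a static law gives exponential stability with a minimum inter-event time asymptotic to $\ln(6/5)/\delta\approx0.182/\delta$. By Theorem 3, no linear gain is stabilizing at this threshold when $\delta$ is large.

Lowering the threshold does not recover this inter-event time. Let $\mu\le\frac12$, $\varepsilon\le\frac18$ and $\delta\ge8$. By (21) below, a stabilizing gain $K=[\kappa_1\ \kappa_2]$ must have $|\kappa_1|>3\delta/(32\varepsilon)$. From $x_0=(1,0)$ with $w=0$, we get $|\kappa_1|t_1\le\|x_1-x_0\|\le1$. Hence $t_1<11\varepsilon/\delta$. The ratio between the two minimum inter-event times can therefore be made arbitrarily large, whichever method is used to design $K$.

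## VI. Conclusion

Under the relative triggering rule, a stabilizable linear plant with bounded matched uncertainty can be exponentially stabilized at every threshold below one. The same holds for quadratically stabilizable plants with unmatched uncertainty of bounded rate. For large time-varying matched uncertainty and $m<n$, thresholds above one are impossible, and linear gains admit no plant-independent threshold. In that regime the best minimum inter-event time of a single-input plant was found to leading order.

The endpoint $\mu=1$, the exact constant in Theorem 4 for $m\ge2$, and the effect of delays and noise are not settled here.

## Appendix A

*Proof of Lemma 1.* With $X=S^{-1}$, we have $(A+BK)X+X(A+BK)^T\le-2\alpha X$. The first $n-m$ rows of $BK$ vanish. With $L=X_{21}X_{11}^{-1}$, the upper left block of this inequality is $A_LX_{11}+X_{11}A_L^T\le-2\alpha X_{11}$. Hence (4) holds with $P=X_{11}^{-1}$. For matched uncertainty, $[A_{11}\ A_{12}]$ does not depend on $p$, so it suffices to apply this argument to the nominal pair. ∎

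*Proof of Lemma 2.* By (6), an event requires $\|e\|\ge\mu\|x_k\|/(1+\mu)$. Until $\|e\|$ first reaches this value, $\|x\|\le\frac32\|x_k\|$, and so $\|\dot x\|\le(N+\frac32(a+\delta))\|x_k\|$. This proves (10).

Under (8) and (9), put $U=\|u_k\|$. By (6), $U\ge N(1-\mu)\|x\|$. Hence $d_k^T\dot y\ge U-\delta\|x\|\ge\Lambda\|x\|$. Also $\|\dot y-Ud_k\|^2=\|w\|^2\le(1-\gamma^2)U^2$, which gives

$$2U\,d_k^T\dot y\ge\|\dot y\|^2+\gamma^2U^2\ge2\gamma U\|\dot y\|.$$

This proves (11). Finally, (6) and (11) give

$$\tfrac12\Lambda\|x_k\|(t-t_k)\le\|y-y_k\|\le\|x_k\|/(1-\mu),$$

which bounds the length of the interval. ∎

*Proof of Lemma 3.* Put $\Delta=y(t)-y_k$, $\lambda=\|\Delta\|$ and $\sigma=\|s_k\|$, so that $s_k=-\sigma d_k$. Integrating (11) gives

$$d_k^T\Delta\ge\gamma\lambda,\qquad \lambda\ge\Lambda\int_{t_k}^t\|x\|\ge\tfrac12\Lambda\|x_k\|(t-t_k).$$

In particular $\|z-z_k\|\le a\lambda/\Lambda$ and $\|q-q_k\|\le c_q\lambda/\Lambda$. We have $s=s_k+\Delta-(q-q_k)$ and

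$$\|s_k+\Delta\|^2\le\sigma^2-2\gamma\sigma\lambda+\lambda^2.$$

Suppose first that $\sigma\le2\gamma\lambda$. Then $\|s_k+\Delta\|\le\lambda$. Since $\lambda\le\mu\|x\|$, we get $\|s\|\le(1+\beta/2)\lambda\le\bar\mu\|x\|$, so $G(t)=0$.

Suppose now that $\sigma>2\gamma\lambda$. The identity

$$\big(\sigma-(2\gamma-1)\lambda\big)^2-\big(\sigma^2-2\gamma\sigma\lambda+\lambda^2\big)=2(1-\gamma)\lambda(\sigma-2\gamma\lambda)$$

and $2\gamma-1=\mu+2\beta$ give $\|s_k+\Delta\|\le\sigma-(\mu+2\beta)\lambda$. Also $\|x\|\ge\|x_k\|-\lambda-a\lambda/\Lambda$. Therefore

$$\|s\|-\bar\mu\|x\|\le\sigma-\bar\mu\|x_k\|-\beta\lambda+\frac{(a+c_q)\lambda}{\Lambda}\le G_k-\frac{\beta\lambda}{2}.$$

Both cases imply (12). ∎

*Proof of Lemma 4.* We have $\|x\|\le\|v\|+c_0\|z\|$. The definition of $G$ then gives $\|v+b\|\le\bar\mu\|v\|+r$. Hence $(1-\bar\mu)\|v\|\le\|b\|+r$, which proves the first inequality. For the second,

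$$2b^Tv+\|b\|^2=\|v+b\|^2-\|v\|^2\le\max_{\xi\ge0}\big((\bar\mu\xi+r)^2-\xi^2\big)=\frac{r^2}{1-\bar\mu^2}.\qquad∎$$

## Appendix B

*Proof of Theorem 3.* Put $c=(1-\mu)/2$, and let $\delta\ge8$ and $\varepsilon\le c/2$. From Step 2 on, "large $\delta$" and "small $\varepsilon$" refer to bounds that depend only on $\mu$. Suppose that $K=[\kappa_1\ \kappa_2]$ is stabilizing. We construct an unbounded solution whose event states return repeatedly to a neighbourhood of $\ker K$.

*Step 1: form of the gain.* Suppose that $Kx\ge-\frac34\delta y$ on the sector $0\le z\le\varepsilon y$. Start at $(0,1)$ with $w=\delta y$. On an interval that starts in this sector, $y\ge y_k$ and $\dot y\ge\delta y/4\ge2y$. Hence $z\ge0$ and $\frac d{dt}(\varepsilon y-z)\ge\varepsilon y-z$. The state stays in the sector and diverges, a contradiction. So $K(z_a,1)<-\frac34\delta$ for some $z_a\in[0,\varepsilon]$.

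Next suppose that $K(z,-1)\ge0$ for all $z\in[\varepsilon,\varepsilon/c]$. Start at $(1,0)$ with $w=0$. Since $z\to0$, there is a first time $t^*\in(t_k,t_{k+1}]$ at which $z+\varepsilon y=0$. Before that time $z$ increases. We must have $u_k<0$, since otherwise $z+\varepsilon y$ increases on $[t_k,t^*]$. As $z_k+\varepsilon y_k>0$, the supposition gives

$$y_k>-cz_k/\varepsilon\ge-c|y(t^*)|.$$

At $t^*$ this yields $\|e\|>(1-c)|y|\ge(\mu+\varepsilon)|y|\ge\mu\|x\|$, which contradicts (5). So $K(z_b,-1)<0$ for some $z_b\in[\varepsilon,\varepsilon/c]$.

The affine function $z\mapsto K(z,-1)$ thus exceeds $\frac34\delta$ at $-z_a$ and is negative at $z_b$. It follows that

$$Kx=\kappa_1(z+z_*y),\qquad \kappa_1<-\frac{3c\delta}{8\varepsilon},\qquad |z_*|\le\frac\varepsilon c. \tag{21}$$

Define

$$\mathcal D=\{x\ne0:\ |Kx|\le\delta|y|/4\},\qquad \mathcal U=\{x:\ Kx<-\delta|y|/4\}.$$

The punctured plane is the disjoint union of $\mathcal D$ and the open sets $\mathcal U$ and $-\mathcal U$. By (21), $|z|\le2\varepsilon|y|/c$ on $\mathcal D$, and every point with $z>2\varepsilon|y|/c$ lies in $\mathcal U$. Moreover $|Kx|\ge\delta\|x\|/8$ on $\mathcal U$. This follows from the definition if $|z|\le|y|$, and from (21) otherwise.

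*Step 2: the event map on $\mathcal U$.* Let $x_k\in\mathcal U$ and $w=0$. Then $\dot y=u_k\le-\delta\|x_k\|/8$, while (6) gives $|\dot z|\le\|x_k\|/c$ and $\|e\|\le\|x_k\|/c$. With $\chi=8/(c\delta)$, we get $|\dot z|\le\chi|\dot y|$, and the interval has length at most $\chi$.

Take $\delta$ so large that $\chi\le\frac12$ and $(1-\chi^2)/(1+\chi^2)>\mu$. Both $\dot x$ and $x-x_k$ make an angle of at most $\arctan\chi$ with $(0,-1)$. Hence, up to and including the event,

$$\frac d{dt}\|e\|\ge\frac{1-\chi^2}{1+\chi^2}\|\dot x\|>\mu\frac d{dt}\|x\|.$$

The event time is therefore the first zero of $\|e\|-\mu\|x\|$, and it is a simple zero. So the next event state $T(x_k)$ is continuous on $\mathcal U$. The map $T$ is also positively homogeneous.

*Step 3: motion from $\mathcal D$.* Consider an event state in $\mathcal D$. The loop is invariant under nonzero scaling of $x$, so we may take this state to be $(z_0,1)$. Then $|z_0|\le2\varepsilon/c$ and $|u|\le\delta/4$. The choice $w=-u$ keeps $y=1$. If $z_0=-\varepsilon$, the state stays at rest forever, a contradiction. Otherwise $z$ moves monotonically towards $+\infty$ or $-\infty$.

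Let $J=[\varepsilon^{1/2},\varepsilon^{1/4}]$ and $\xi\in J$. For small $\varepsilon$ we have $2\varepsilon/c<\xi$ and $2\xi<\mu$, so $|z|$ reaches $\xi$ before any event. From then on, choose $w$ so that $\dot y=(1+\varepsilon y/z)y$. This keeps $z/y$ constant and gives $y/2\le\dot y\le2y$. It is admissible because $|w|\le\delta/4+2y\le\delta y$. The state moves out along a ray, and an event occurs because $\|e\|/\|x\|\to1$.

So there is a sign $\iota\in\{\pm1\}$ with the following property. For every $\xi\in J$, the next event state can be made a multiple of $x_\xi=(\xi,\iota)\in\mathcal U$ by a factor of modulus at least one.

*Step 4: return to $\mathcal D$.* Start from $x_\xi$ with $w=0$. Let $j(\xi)$ be the least $j$ with $T^jx_\xi\notin\mathcal U$. Until that event $y$ decreases. While $y>-2$ we have $\dot z>z-2\varepsilon$, and so $z\ge\varepsilon^{1/2}$. If $j(\xi)$ were infinite, the state could not converge, so $j(\xi)$ is finite. Furthermore, if $T^{j(\xi)}x_\xi\in\mathcal D$, then $y\le-2$ at that point. Otherwise we would have $\varepsilon^{1/2}\le z\le4\varepsilon/c$, which fails for small $\varepsilon$.

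We claim that $T^{j(\xi)}x_\xi\in\mathcal D$ for some $\xi\in J$. If not, this point always lies in the open set $-\mathcal U$. By Step 2, $j$ is then locally constant, and hence constant on $J$.

Take $\xi_0=\varepsilon^{3/8}$ and write $Tx_{\xi_0}=(z,y)$. This interval has length $h\le\frac12$, and $|y(t)|\le1/c$ on it. Hence $z=e^h\xi_0+O(\varepsilon)\in[\xi_0/2,2\xi_0]$ for small $\varepsilon$. The inequality $|y-\iota|\le\mu|y|+2\xi_0$ shows that $y$ has sign $\iota$ and $|y|\ge\frac14$. So

$$\xi_1=z/|y|\in[c\xi_0/2,\ 8\xi_0]\subset J,$$

and $Tx_{\xi_0}$ is a positive multiple of $x_{\xi_1}$. By homogeneity $j(\xi_1)=j(\xi_0)-1$, which contradicts the constancy of $j$. The claim follows.

By Steps 3 and 4, from any event state in $\mathcal D$ an admissible uncertainty leads to a later event state in $\mathcal D$ with $|y|$ at least doubled. The set $\mathcal D$ is nonempty, since it contains $\ker K\setminus\{0\}$. Repeating the construction gives an unbounded solution, so $K$ is not stabilizing. ∎
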